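# The Number of Pricing Rounds Needed to Bracket the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P_1,\dots,P_n$ be unit $m$-vectors whose convex hull contains the ball of known radius $r\in(0,1)$ about the origin. We ask how quickly the Phase I problem

$$\sum_j P_jx_j=0,\qquad \sum_j x_j=1,\qquad x\ge 0$$

can be solved exactly if the columns are accessible only by pricing and each round allows $Q$ simultaneous pricing operations. Dantzig's bracketing method has a bound of about $4(m+1)^2/r^2$ rounds with $Q=m+1$. For fixed $r$ and $m^2\le Q\le e^m$, we prove that the best worst-case count over all randomized methods is

$$\frac{\ln (m/\ln Q)}{\ln\bigl(1/(1-r^2)\bigr)}$$

up to an additive constant depending only on $r$. A bracketing method attains it. For polynomial $Q>m$ and $r=m^{-\alpha}$ with fixed $0<\alpha<1/4$, the count has order $r^{-2}\ln m$. The exponent $1/4$ in this statement cannot be raised.

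---

Dantzig [4] showed how to extract an exact Phase I solution from von Neumann's algorithm, which by itself only converges. He aims $m+1$ runs at the vertices of a simplex around the origin, and stops each within $4(m+1)^2/r^2$ iterations. The end points then surround the origin, and one linear system finishes the job. Since the runs do not depend on one another, they can be made side by side. We determine how far their length can be cut if one may change the targets, change the iteration, use many more runs, and let the runs share everything they learn.

Throughout, $m\ge2$ and $0<r<1$, and we put

$$q=1-r^2,\qquad \kappa=\ln(1/q)\ge r^2 .$$

An *instance* is a finite list of unit $m$-vectors, called columns, whose convex hull contains the ball of radius $r$ about the origin. A *probe* is a pair $(u,a)$ with $u\ne0$ and $\|a\|<r$. Its *answer* is the first vector $P$ in the list that maximizes

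$$u\cdot(P-a)/\|P-a\|. \tag{1}$$

This is Dantzig's sharpest-angle rule for the target $a$. For $a=0$ it is ordinary linear pricing.

A *method* knows $m$ and $r$ and submits at most $Q$ probes per round. The probes may be any measurable function of its random choices and the answers of earlier rounds. All other computation is free. The method *succeeds* once the origin lies in the convex hull of its answers. Let $R(m,r,Q)$ be the least number of rounds in which some method succeeds with probability at least $1/2$ on every instance.

Our main result is that, for $m\ge5$ and $m^2\le Q\le e^m$,

$$2\ln(r^2q)-17\;<\;\kappa\,R(m,r,Q)-\ln\frac m{\ln Q}\;<\;3+\kappa . \tag{2}$$

The left inequality holds for every $Q>m$. If $m\to\infty$ and $Q>m$ is bounded by a polynomial in $m$, we also obtain

$$
\begin{aligned}
&R=(1+o(1))\,\kappa^{-1}\ln m &&\text{for fixed } r,\\
&1-4\alpha-o(1)\le \frac{R}{r^{-2}\ln m}\le 1+o(1) &&\text{for } r=m^{-\alpha},\ \alpha\in(0,\tfrac14)\text{ fixed}.
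\end{aligned}\tag{3}
$$

The upper bounds come from deterministic runs that never communicate. So for fixed $r$, randomization, communication and polynomially many extra processors together fail to improve even the leading constant.

Epelman and Freund [8] proved that each von Neumann step aimed at the origin multiplies the residual by at most $\sqrt q$. Our upper bounds are a short combination of such a contraction with Dantzig's bracket, and the contribution of this paper is the lower bound. That bound also shows that, in high dimension, no pricing method improves on the ratio $\sqrt q$.

The lower bounds for linear pricing of Klein and Young [10], Lan [11], Grimmer and Liu [9] and Pokutta [15] count single calls and concern approximate solutions. Rounds of parallel queries were studied for convex minimization by Nemirovski [13], and later in [2, 5]. The closest work is by Bubeck, Jiang, Lee, Li and Sidford [3]. They prove that minimizing a Lipschitz convex function to accuracy $\delta$ takes order $\delta^{-2}$ rounds, as long as this is below $\sqrt m$ by logarithmic factors. For fixed $\delta$ that bound does not grow with $m$. Logarithmic growth with the dimension is known for other tasks, such as finding an eigenvector [16] and parallel sampling [6]. We know of no earlier bound on $R$ that grows with $m$ when $r$ is fixed and $Q>m$.

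We borrow two devices. A random orthonormal frame whose later members are handicapped comes from [13]. Keeping only vectors with small coordinates in that frame is the idea of the "wall" in [3]. The new ingredient is a chain of flat ellipsoids, each turned from the preceding one by an angle close to $\arcsin r$. It produces both the logarithm and its exact coefficient.

We first give the bracketing method, then the lower bound, and last a faster method for $r$ well below $m^{-1/4}$.

**Shorter Runs and Better Brackets:** For $0<\theta<1$, call a finite set of unit vectors a *$\theta$-bracket* if every unit vector $w$ satisfies $w\cdot\hat b\ge\theta$ for some member $\hat b$.

**Fact 1.** Suppose that for each member $\hat b$ of a $\theta$-bracket there is a vector $z$ with $\|z\|\le\theta$ such that $\hat b-z$ is a nonnegative combination of answers. Then the origin lies in the convex hull of the answers.

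**Proof:** Otherwise some unit $w$ has $w\cdot P<0$ for all answers $P$. Choose $\hat b$ with $w\cdot \hat b\ge\theta$. Since $\hat b-z\neq0$, we have $w\cdot(\hat b-z)<0$. Thus $w\cdot z>\theta\ge\|z\|$, which is impossible. ∎

**Bracketing Theorem:** Deterministic methods using only linear pricing achieve the following bounds.

(a) $R(m,r,2m)\le\lceil \kappa^{-1}\ln m\rceil$.

(b) $R(m,r,m+1)\le\bigl\lceil(1+1/\nu)\lceil\kappa^{-1}\ln(2m\nu)\rceil\bigr\rceil$, where $\nu=\lceil\ln m\rceil$.

(c) $R(m,r,Q)\le\lceil\kappa^{-1}(\ln(m/\ln Q)+3)\rceil$ if $m\ge5$ and $m^2\le Q\le e^m$.

**Proof:** For each member of a $\theta$-bracket, start a run at $z=\hat b$. While $z\ne0$, submit $(z,0)$, receive $P$, and replace $z$ by $z-(z\cdot P)P$. This is the matching pursuit step [12]. The ball assumption gives $z\cdot P\ge r\|z\|$, so $\|z\|^2$ is multiplied by at most $q$. Fact 1 therefore applies after $t=\lceil\kappa^{-1}\ln\theta^{-2}\rceil$ steps of every run.

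To build brackets, take an integer $1\le\nu\le m$ and split the coordinates into $K=\lceil m/\nu\rceil\le 2m/\nu$ blocks of size at most $\nu$. Every unit vector has length at least $K^{-1/2}$ on some block. In each block, place the unit vertices of a regular simplex centered at the origin. Its inradius is at least $1/\nu$, so we get a bracket with $m+K$ members and $\theta^{-2}=K\nu^2$. The choice $\nu=m$ gives Dantzig's simplex, and $\nu=1$ proves (a).

For (b), take $\nu=\lceil\ln m\rceil$, so that $\theta^{-2}\le2m\nu$. List the first steps of all runs, then the second steps in the same order, and so on. Execute this list in consecutive groups of $m+1$. Successive steps of a run are $m+K\ge m+1$ places apart, so they fall in different rounds. The bound follows from $m+K\le(m+1)(1+1/\nu)$.

For (c), take $\nu=\lfloor\log_5(Q/m)\rfloor$. Then $1\le\nu\le m$ and $\nu\ge\ln Q/(4\ln5)$. In each block use a $\frac12$-net of the unit sphere with at most $5^\nu$ points, which exists by the usual volume comparison. This gives at most $Q$ members in all. Unit vectors within distance $\frac12$ have inner product at least $\frac78$. We may therefore take $\theta^{-2}=\frac{64}{49}K<e^3m/\ln Q$. ∎

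**A Hyperplane That Stays Hidden:** We now construct instances on which all answers stay strictly on one side of a hyperplane through the origin.

**Hidden Hyperplane Theorem:** Let $Q>m$, and let $T\ge1$ be an integer with

$$\kappa T\le \ln\frac{r^4q^2m}{\ln Q}-17. \tag{4}$$

For every method there is an instance on which, with probability at least $1-1/Q$, every convex combination of the answers from the first $T$ rounds has norm at least

$$\frac{rq}{120}\,q^{T/2}. \tag{5}$$

**Proof:** The columns will come in $T+1$ levels. The last level supplies the ball of radius $r$, and all other levels lie on one side of a hyperplane. We show that the answers in round $i$ are very unlikely to have level above $i$.

Put $\varepsilon=6\sqrt{(\ln Q)/m}$. Condition (4) gives the first of the inequalities

$$\varepsilon\le \frac{r^2q^{1+T/2}}{800},\qquad \varepsilon T\le\frac q{800},\qquad \varepsilon r^2T^2\le\frac{3q}{800}. \tag{6}$$

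The other two follow from $q^{T/2}\le e^{-r^2T/2}$, because $te^{-t/2}<1$ and $t^2e^{-t/2}<3$ for $t\ge0$. Since $\varepsilon\ge6/\sqrt m$, we get $T\le\sqrt m/4800$. In particular $2T+2\le m/2$ and $14T^2<Q$.

Set

$$\sigma=r(1+q/4)<1,\qquad D=rq/72,\qquad d_T=Dq^{T/2}.$$

For $l=T,T-1,\dots,1$, define

$$\rho_l=r+2d_l+6\varepsilon\sigma(T+1-l),\qquad s_l=\frac{\rho_l}{1-d_l},\qquad c_l=\sqrt{1-s_l^2},\qquad d_{l-1}=\frac{d_l}{c_l}. \tag{7}$$

We need four facts, none of which involves the method.

**Fact 2.** The recursion (7) is well defined, and $r\le\rho_l\le s_l\le\sigma$ for $1\le l\le T$.

**Proof:** We show by downward induction that $0<d_l\le2Dq^{l/2}$. This holds for $l=T$. Suppose it holds for all indices $j$ with $l\le j\le T$. For these indices $d_j<1/4$. Using $\sigma\le5r/4$ and (6), we get

$$0\le s_j-r=\frac{\rho_j-r+rd_j}{1-d_j}\le4d_j+10\varepsilon rT\le\frac{rq}9+\frac{rq}{80}<\sigma-r .$$

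Hence $0<c_j<1$ and $s_j+r\le9r/4$. Since $\sum_{j\ge0}q^{j/2}\le2/r^2$,

$$\sum_{j=l}^T\frac{s_j^2-r^2}{q}\le\frac{9r}{4q}\Bigl(\frac{16D}{r^2}+10\varepsilon rT^2\Bigr)=\frac12+\frac{45\,\varepsilon r^2T^2}{2q}<\frac34 .$$

Now $c_j^2/q=1-(s_j^2-r^2)/q$, so the product of these ratios over $l\le j\le T$ is at least $1/4$. Therefore $d_{l-1}=d_T/(c_l\cdots c_T)\le2Dq^{(l-1)/2}$. ∎

Take orthonormal vectors $e_0,\dots,e_T,g_1,\dots,g_{T+1}$, called the *frame*. Let $F_l$ be the span of $e_0,\dots,e_l$. Starting from $y_0=e_0$, define for $1\le l\le T$

$$y_l=c_ly_{l-1}+s_le_l,\qquad v_l=s_ly_{l-1}-c_le_l .$$

Then $v_1,\dots,v_l,y_l$ is an orthonormal basis of $F_l$, and $y_{l-1}=c_ly_l+s_lv_l$. Let $A_l$ be the symmetric matrix with

$$A_lv_j=v_j\ \ (j<l),\qquad A_lv_l=v_l/s_l,\qquad A_ly_l=0,\qquad A_lz=z/\sigma\ \ (z\perp F_l).$$

Its norm is $1/s_l$, by Fact 2. It sends the orthonormal basis $v_1,\dots,v_{l-1},y_{l-1}$ of $F_{l-1}$ to $v_1,\dots,v_l$. Consequently

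$$\|A_l(f+z)\|^2=\|f\|^2+\|z\|^2/\sigma^2\qquad\text{for } f\in F_{l-1},\ z\perp F_l. \tag{8}$$

Thus $A_l$ maps the unit ball to a flat ellipsoid with normal $y_l$. By (8), a direction orthogonal to $e_i,\dots,e_T$ sees exactly the same width in all the ellipsoids with $l\ge i$. The decreasing factors $\rho_l$ will break this tie in favor of $l=i$.

Fix, independently of the frame, a finite subset $X$ of the unit ball that comes within $\varepsilon/2$ of every point of the ball. For $\xi\in X$ put

$$p(l,\xi)=\rho_lA_l\xi-d_ly_l\quad(1\le l\le T),\qquad p(T+1,\xi)=(r+\varepsilon\sigma)\xi .$$

These points have norm at most 1, because $\rho_l/s_l+d_l=1$ and $r+\varepsilon\sigma\le\rho_T$. The equation $\|p(l,\xi)+\tau g_l\|=1$ therefore has roots $\tau_-\le0\le\tau_+$, both of absolute value at most 2. Define the unit vectors

$$P(l,\xi,\pm)=p(l,\xi)+\tau_\pm g_l .$$

The label $(l,\xi,\pm)$ has *level* $l$. It is *admissible* if

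$$|e_j\cdot\xi|\le2\varepsilon\qquad\text{for all } j \text{ with } l<j\le T. \tag{9}$$

Order all labels independently of the frame. The columns are the vectors with admissible labels, in that order.

**Fact 3.** For every frame, the columns form an instance. Each column of level at most $T$ satisfies $y_T\cdot P\le-rq^{1+T/2}/120$.

**Proof:** All labels of level $T+1$ are admissible, and $p(T+1,\xi)$ lies between its two columns. For any unit $u$, some $\xi\in X$ has $u\cdot\xi\ge1-\varepsilon/2$. Then $u\cdot p(T+1,\xi)\ge r(1+\varepsilon)(1-\varepsilon/2)\ge r$. Hence the convex hull contains the required ball.

For $l\le T$, write

$$y_T=c_{l+1}\cdots c_T\,y_l+\sum_{j=l+1}^T\omega_je_j,\qquad \omega_j=s_jc_{j+1}\cdots c_T .$$

We have $s_j\le s_j^2/r\le2(1-c_j)/r$, so telescoping gives $\sum\omega_j\le2/r$. Also $y_T\perp g_l$ and $d_lc_{l+1}\cdots c_T=d_T$. By (9) and (6),

$$y_T\cdot P=\frac{\rho_l}{\sigma}\sum_{j=l+1}^T\omega_j\,(e_j\cdot\xi)-d_T\le\frac{4\varepsilon}r-d_T\le\Bigl(\frac1{200}-\frac1{72}\Bigr)rq^{1+T/2}.$$

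The last coefficient is less than $-1/120$. ∎

Let $1\le i\le T$, and write a vector $u$ as $f+z$ with $f\in F_{i-1}$ and $z\perp F_{i-1}$. Call $u$ *$i$-blind* if

$$|h\cdot u|\le\varepsilon\|z\|\qquad\text{for all } h\in\{e_i,\dots,e_T,\ g_i,\dots,g_{T+1}\}. \tag{10}$$

**Fact 4.** If $u\ne0$ is $i$-blind, every column that maximizes $u\cdot P$ has level at most $i$.

**Proof:** Scale $u$ so that $\|f\|^2+\|z\|^2/\sigma^2=1$. Then $\|f\|\le\|u\|\le1$, and the inner products in (10) are at most $\varepsilon\sigma$ in absolute value. For $i\le l\le T$ put

$$u_l=u-\sum_{j=i}^l(e_j\cdot u)e_j .$$

This is the sum of $f$ and a vector orthogonal to $F_l$ of norm at most $\|z\|$. Hence $u_l\cdot y_l=f\cdot y_l$, and (8) gives $\|A_lu_l\|\le1$. For a column $P=p+\tau g_l$ of level $l$, we have $u\cdot P=u_l\cdot p+(u-u_l)\cdot p+\tau\,u\cdot g_l$. Therefore

$$u\cdot P\le\rho_l-d_l\,f\cdot y_l+\varepsilon\sigma\bigl(\sqrt{l-i+1}+2\bigr). \tag{11}$$

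Next we find a good column of level $i$. By (8),

$$\|A_iu_i\|^2=1-(e_i\cdot u)^2/\sigma^2\ge1-\varepsilon^2\ge(1-\varepsilon/2)^2 .$$

For $j>i$, the unit vector $\xi^*=A_iu_i/\|A_iu_i\|$ satisfies

$$|e_j\cdot\xi^*|=\frac{|e_j\cdot u|}{\sigma\|A_iu_i\|}\le\frac{3\varepsilon}2 .$$

Choose $\xi\in X$ within $\varepsilon/2$ of $\xi^*$. Both labels $(i,\xi,\pm)$ are admissible, and $u_i\cdot A_i\xi\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. Choose the sign so that $\tau_\pm\,u\cdot g_i\ge0$. Since $\rho_i\le\sigma$ and $\|u-u_i\|\le\varepsilon\sigma$, the resulting column $P^\circ$ satisfies

$$u\cdot P^\circ\ge\rho_i-d_i\,f\cdot y_i-2\varepsilon\sigma. \tag{12}$$

For $i<l\le T$, put $\lambda=c_{i+1}\cdots c_l=d_l/d_i$. Then $f\cdot y_l=\lambda\,f\cdot y_i$, so

$$|d_i\,f\cdot y_i-d_l\,f\cdot y_l|\le(1-\lambda^2)d_i\le2(d_i-d_l).$$

By (7), $\rho_i-\rho_l=2(d_i-d_l)+6\varepsilon\sigma(l-i)$. Subtracting (11) from (12) gives, for every column $P$ of level $l$,

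$$u\cdot(P^\circ-P)\ge\varepsilon\sigma\bigl(6(l-i)-4-\sqrt{l-i+1}\bigr)>0 .$$

Finally, a column of level $T+1$ has $u\cdot P\le r+3\varepsilon\sigma$, whereas (12) and (7) give $u\cdot P^\circ\ge r+4\varepsilon\sigma$. ∎

The next fact lets us apply Fact 4 to the angle rule.

**Fact 5.** In any instance, a column that maximizes (1) also maximizes $u'\cdot P$ for some nonzero $u'$ in the span of $u$ and $a$.

**Proof:** Let $P^*$ attain the maximum value $\mu$, and put $L=\|P^*-a\|$. Since $a$ is interior to the convex hull, $\mu>0$. Every column has norm 1 and so satisfies

$$u\cdot(P-a)\le\mu\|P-a\|\le\frac{\mu}{2L}\bigl(\|P-a\|^2+L^2\bigr)=\frac\mu{2L}\bigl(1+\|a\|^2+L^2\bigr)-\frac\mu L\,a\cdot P,$$

with equality throughout at $P^*$. Hence $P^*$ maximizes $u'\cdot P$ for $u'=u+(\mu/L)a$. If $u'$ were zero, the two ends would agree for every column. Then $u\cdot(P-a)=\mu\|P-a\|>0$ for all columns, and $a$ would lie outside their convex hull. ∎

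We return to the theorem. Fix the random choices of the method and draw the frame uniformly at random. Write

$$Z_i=(e_0,\dots,e_i,\ g_1,\dots,g_i),\qquad 0\le i\le T.$$

For $1\le i\le T$, let $\mathcal L_i$ consist of the labels $(l,\xi,\pm)$ with $l\le i$ that satisfy the inequalities (9) for $l<j\le i$. This list is nonempty and contains every admissible label of level at most $i$. Both the list and its vectors are determined by $Z_i$.

Consider a *simulated run* in which the probes of round $i$ are answered from $\mathcal L_i$. If the method is undefined on some sequence of answers, extend it in any fixed way. By induction, the probes of round $i$ are determined by $Z_{i-1}$, and the labels of their answers by $Z_i$. Call the frame *good* if, for every $i\le T$ and every probe $(u,a)$ in round $i$ of the simulated run,

(i) every vector in the span of $u$ and $a$ is $i$-blind, and

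(ii) the label of the answer is admissible.

For a good frame, the real and simulated runs coincide. Indeed, suppose they agree before round $i$, so that they submit the same probes in that round. By (i) and Facts 4 and 5, every real maximizer of (1) has level at most $i$, and so belongs to $\mathcal L_i$. By (ii), the first maximizer in $\mathcal L_i$ is a real column. The two maximum values are therefore equal, and so are the two first maximizers. All answers in the first $T$ rounds then have level at most $T$, and Fact 3 gives (5).

It remains to show that most frames are good. We use the spherical cap bound [1, Lemma 2.2]: if $h$ is uniform on the unit sphere of a $k$-dimensional space, $\|w\|\le1$ and $0<t<1$, then

$$\Pr(h\cdot w\ge t)\le e^{-kt^2/2}. \tag{13}$$

Given $Z_i$, each remaining frame vector $h$ is uniform on the unit sphere of the orthogonal complement of $Z_i$, which has dimension at least $m/2$. So for any $w$ determined by $Z_i$ with $\|w\|\le1$,

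$$\Pr\bigl(|h\cdot w|>\varepsilon/\sqrt2\ \big|\ Z_i\bigr)\le2e^{-m\varepsilon^2/8}=2Q^{-9/2}. \tag{14}$$

For (i), project the span of $u$ and $a$ onto the orthogonal complement of $Z_{i-1}$. Choose an orthonormal basis of the image, which has at most two members. Suppose each member has inner product at most $\varepsilon/\sqrt2$ in absolute value with each $h$ in (10). Then any $u'$ in the span, with projection $u''$, satisfies $|h\cdot u'|=|h\cdot u''|\le\varepsilon\|u''\|$. The span of $Z_{i-1}$ contains $F_{i-1}$, so this implies that $u'$ is $i$-blind. Thus (i) holds outside at most $2(2T+1)$ events of type (14).

For (ii), the point $\xi$ in the answer's label is determined by $Z_i$, and only the conditions (9) with $j>i$ are in doubt. They hold outside at most $T$ further events of type (14).

There are at most $7T$ events per probe and at most $TQ$ probes. The frame is therefore bad with probability at most $14T^2Q^{-7/2}\le1/Q$. This holds for each outcome of the method's random choices. By averaging, there is one frame for which the conclusion holds with probability at least $1-1/Q$ over those choices. ∎

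Since $1/Q<1/2$, the number $R(m,r,Q)$ exceeds every integer $T$ that satisfies (4). This is the left inequality of (2), and it gives the lower bounds in (3). Parts (c) and (b) of the Bracketing Theorem give the corresponding upper bounds.

**Comment:** One von Neumann run has residual at most $q^{(T-1)/2}$ after $T$ probes, the first of which supplies its starting column [8]. Under (4), the bound (5) shows that $Q$ probes per round can improve this guarantee only by a factor depending on $r$.

Allowing a method to output columns it has never received would save at most one round when $Q>m$. By Carathéodory's theorem, $m+1$ of those columns suffice, and the probe $(P,0)$ returns any column $P$.

Our instances have exponentially many columns, which is unavoidable for fixed $r$. In any instance the caps $\{u:u\cdot P_j\ge r\}$ cover the unit sphere, so (13) forces $n\ge e^{mr^2/2}$.

**Small Radii:** The restriction $\alpha<1/4$ in (3) reflects a real change in the problem. To show this, we put the randomized smoothing of Duchi, Bartlett and Wainwright [7], with an accelerated iteration of Nesterov's type [14], inside the bracket. We give the argument because we need a combination of columns as output.

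**Smoothing Theorem:** If $k=\lceil8m^{1/4}/r\rceil$ and $Q\ge8m^3k^5$, then $R(m,r,Q)\le k\lceil\log_4m\rceil$.

**Proof:** Given $b$ with $\|b\|=r$, we use $k$ rounds to seek a convex combination $p$ of answers with $\|p-b\|\le r/2$. Let $P(u)$ be the answer to $(u,0)$, let $\gamma$ be a standard Gaussian vector, and put

$$\varphi(u)=\mathbb E\max_jP_j\cdot(u+\gamma)-b\cdot u .$$

This function is convex, and $\varphi(0)\le\sqrt m$. It is nonnegative by Jensen's inequality and the ball assumption. Its gradient is $\mathbb E P(u+\gamma)-b$. The derivative of the gradient along a unit vector $v$ is $\mathbb E[(\gamma\cdot v)P(u+\gamma)]$, which has norm at most 1. So the gradient is 1-Lipschitz.

Put $\beta_i=i/2$, $S_i=i(i+1)/4$, $J=4m^2k^5$ and $w_0=\bar w_0=0$. In round $i$, compute

$$u_i=\frac{S_{i-1}\bar w_{i-1}+\beta_iw_{i-1}}{S_i},\qquad w_i=w_{i-1}-\beta_iG_i,\qquad \bar w_i=\frac{S_{i-1}\bar w_{i-1}+\beta_iw_i}{S_i},$$

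where $G_i+b$ is the average of $J$ independent answers $P(u_i+\gamma)$. By Chebyshev's inequality, the estimate

$$\|G_i-\nabla\varphi(u_i)\|\le k^{-2} \tag{15}$$

fails with conditional probability at most $k^4/J$.

We have $\bar w_i-u_i=-\beta_i^2G_i/S_i$ and $\beta_i^2\le S_i$. The quadratic upper bound at $u_i$, followed by convexity, gives

$$S_i\varphi(\bar w_i)\le S_{i-1}\varphi(\bar w_{i-1})+\beta_i\varphi(0)+\beta_i\nabla\varphi(u_i)\cdot w_i+\tfrac12\beta_i^2\|G_i\|^2 .$$

Also

$$\beta_iG_i\cdot w_i+\tfrac12\beta_i^2\|G_i\|^2=\tfrac12\|w_{i-1}\|^2-\tfrac12\|w_i\|^2,\qquad \|w_i\|\le2S_k\le k^2 .$$

If (15) holds in all $k$ rounds, summing yields $\frac12\|w_k\|^2\le S_k(\sqrt m+1)$. The point $p=b-w_k/S_k$ is a convex combination of answers, and

$$\|p-b\|^2\le4\sqrt m/S_k\le16\sqrt m/k^2\le r^2/4 .$$

Now start a run $z$ at each of the $2m$ signed coordinate vectors. While $z\ne0$, apply the procedure to $b=rz/\|z\|$ and replace $z$ by $z-(\|z\|/r)p$, which at least halves its norm. After $\lceil\log_4m\rceil$ repetitions, Fact 1 applies with $\theta=m^{-1/2}$. Each round uses at most $2mJ\le Q$ probes. There are at most $2m^2k$ estimates (15), so all of them hold with probability at least $1/2$. ∎

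For $r=m^{-\alpha}$ with fixed $\alpha>1/4$, a polynomial $Q$ thus allows $O(m^{1/4+\alpha}\ln m)$ rounds. This is smaller than $r^{-2}\ln m$ by a power of $m$.

**A closing remark:** Our lower bound counts rounds of pricing. It does not determine the total number of probes a sequential method needs, and it does not cover algorithms that read the columns in other ways. For $r=m^{-\alpha}$, the leading constant in (3) is located only between $1-4\alpha$ and $1$. For fixed $r$ and $m^2\le Q\le e^m$, no pricing method can guarantee to finish more than a bounded number of rounds ahead of bracketing.

**References**

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

[2] E. Balkanski and Y. Singer, Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization, arXiv:1808.03880.

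[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

[4] G. B. Dantzig, Converting a converging algorithm into a polynomially bounded algorithm, Technical Report SOL 91-5, Stanford University, 1991.

[5] J. Diakonikolas and C. Guzmán, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

[6] E. Dogariu, Sharp lower bounds for parallel log-concave sampling, arXiv:2611.15849.

[7] J. Duchi, P. Bartlett and M. Wainwright, Randomized smoothing for stochastic optimization, *SIAM J. Optim.* 22 (2012), 674–701.

[8] M. Epelman and R. M. Freund, Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system, *Math. Program.* 88 (2000), 451–485.

[9] B. Grimmer and N. Liu, Lower bounds for linear minimization oracle methods optimizing over strongly convex sets, arXiv:2602.22608.

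[10] P. Klein and N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, arXiv:cs/0205046.

[11] G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

[12] S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* 41 (1993), 3397–3415.

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994), 451–463.

[14] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005), 127–152.

[15] S. Pokutta, Smoothness of the feasible set does not accelerate linear-oracle methods, arXiv:2611.39621.

[16] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*, 2018.
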